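# Safe Non-Stochastic Control of Control-Affine Systems: A Pursuit Characterization of Policy Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when, and at what rate, a nonlinear system can be controlled with sublinear policy regret and no constraint violation, under non-stochastic noise and time-varying constraints. We show that the answer is given by a pursuit problem that contains no losses: safely follow whichever of $N$ given policies is currently requested. If a request that lasts $n$ steps costs $O(n^\beta)$ in cumulative distance, then regret $O(T^{\max\{1/2,\beta\}})$ is achievable against an oblivious adversary, with one extra logarithm at $\beta=1/2$. The standard reductions to switching costs give $T^{1/(2-\beta)}$ or worse. Conversely, every dynamic regret guarantee yields a pursuer with the same guarantee. The dynamic regret exponent of every nondegenerate problem is therefore the larger of $1/2$ and its pursuit exponent. No convexity, stability, or safety margin is assumed. We apply the result to (i) time-varying corridors, where a sharp threshold on the nonlinearity separates $\sqrt T$ regret from linear regret; (ii) cluttered environments with arbitrary obstacles; and (iii) slowly forgetting systems, where we determine the minimax rate up to constants.

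## I. Introduction

A robot often has several controllers at its disposal, such as a geometric controller, a predictive controller, and a learned one. Which is best depends on wind, obstacles, and tasks that are not known in advance. The robot should do as well as the best of them and should never be unsafe. Zhou, Song, and Tzoumas [1] posed a problem of this kind for control-affine systems with non-stochastic noise and time-varying constraints. Three challenges stand between their result and this goal.

*Challenge I: Counterfactual Trajectories.* The comparator in [1] is restarted from the learner's state at every step, so it gets no credit for the lasting effects of its inputs. Consider $(p,s)_{t+1}=(u_t,p_t)$, started at zero, with $u_t\in[0,1]$ and loss $1-s_{t+1}$. The one-step gradient vanishes. The Safe-OGD algorithm of [1], initialized at zero, never moves and has zero regret in the sense of [1]. Yet it loses $T-1$ to the constant input $1$. *Policy regret* removes this defect by running each comparator on its own trajectory.

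*Challenge II: Hard Constraints with Nonlinear Dynamics.* An input that is safe on a comparator's trajectory may be unsafe at the learner's state. Averaging the comparators does not help, because an average of trajectories of a nonlinear system need not be a trajectory.

*Challenge III: Slow Transients.* With saturated actuators, active constraints, or weak damping, changing from one controller to another can have an unbounded cumulative cost. Suppose the change costs $n^\beta$ over the next $n$ steps. Pricing every switch at $T^\beta$ gives regret $T^{(1+\beta)/2}$. Balancing the number of switches against their average price gives $T^{1/(2-\beta)}$. Both exceed $\sqrt T$ polynomially for every $\beta>0$.

**Contributions.** We characterize the achievable dynamic policy regret of safe control.

*a) Approach.* We split the controller into a *selector*, which requests a policy, and a *pursuer*, which follows the request safely. The new ingredient is the selector. It runs two independent perturbed leaders and occasionally trades between them at a random time scale. The loss sequences that make the leaders switch often are also those on which this trading is profitable. The expected profit cancels the excess transient cost.

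*b) Generality.* The dynamics, the constraint sets, and the policies are arbitrary. The losses need only be Lipschitz. Safety holds on every sample path.

*c) Performance Guarantees.* Theorem 1 converts pursuit guarantees into regret guarantees and back. For $1/2<\beta<1$, regret $O(\sum_l n_l^\beta)$ against all policy sequences with segment lengths $n_1,n_2,\dots$ is achievable *if and only if* pursuit cost of that order is achievable. For $\beta<1/2$, the regret is $O(\sum_l\sqrt{n_l\log N})$, as it is for experts with no dynamics at all.

**Evaluations.** Section VI bounds the pursuit cost for three families of control-affine systems and proves lower bounds for two of them. These evaluations are analytical.

## II. Related Work

**Safe online control.** Policy regret bounds for linear systems [2] have been extended to fixed hard constraints [3], [4], and to adversarial constraints with sublinear violation [5]. These works use convex losses and linear comparators. The method of [1] handles nonlinear dynamics and time-varying hard constraints through discrete-time barrier functions [6], with the one-step regret described above.

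**Reductions to switching costs.** The closest work is that of Emek, Lavi, Niazadeh, and Shi [7]. They show that if every policy can be *chased* at an extra cost of at most $\Lambda$, then regret $O(\sqrt{\Lambda T\log N})$ is achievable. The separation into selection and pursuit appears there. Our bound recovers that rate when the pursuit cost is $\min\{n,\Lambda\}$, and improves the exponent when it is $n^\beta$ with $0<\beta<1$.

Xu [8] asks what determines the optimal regret for a given system and policy class. For linear systems with unconstrained inputs and convex losses, that paper proves an equivalence with a switching-cost problem. For nonlinear systems, Nakamura, Ito, and Ishii [9] obtain $O(\sqrt{T\log N})$ regret under incremental exponential stability, without hard constraints. Bhatia and Sridharan [10] give general nonconstructive sufficient conditions for learnability. To our knowledge, no earlier work characterizes the regret exponent for nonlinear systems with hard constraints.

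**Online learning.** We build on perturbed leaders and lazy exponential weights [11], [12]. Letting the gains of a trend follower pay for switches is an idea found, for a fixed price per switch, in Daniely and Mansour [13], who build on Kapralov and Panigrahy [14]. Our recursion over time blocks follows Pasteris, Hicks, Mavroudis, and Herbster [15]. The series in our bound has the form of the Maxwell–Woodroofe condition for martingale approximation [16], which suggested the result but is not used in the proof.

## III. Problem Formulation

**Control-Affine Systems.** The state starts at a known point $x_1$ and evolves as

$$x_{t+1}=F(x_t,u_t)+w_t,\qquad F(x,u)=f(x)+g(x)u, \tag{1}$$

where $F$ is known. Write $z_t=(x_{t+1},u_t)$. Affinity in $u$ is not used until Section VI.

**Safety Constraints.** An *environment* is a sequence $(\mathcal S_{t+1},\mathcal C_t,w_t)_{t\ge1}$ from a known family $\Omega$. At step $t$, the controller sees $\mathcal S_{t+1}$ and $\mathcal C_t$, and chooses $u_t$, possibly at random. It then sees $x_{t+1}$, hence $w_t$, and a loss function $c_t$. It pays $c_t(z_t)$.

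A controller is *safe* if $z_t\in\mathcal S_{t+1}\times\mathcal C_t$ for every $t$, every environment in $\Omega$, all losses, and all random draws.

**Assumption 1** (Bounded Sets and Lipschitz Losses). *Each set $\mathcal S_{t+1}\times\mathcal C_t$ has diameter at most $D$, and on it $|c_t(z)-c_t(z')|\le\|z-z'\|/D$.*

The Lipschitz constant is a normalization. For $G$-Lipschitz losses, multiply the regret bounds by $GD$.

**Assumption 2** (Safe Policies). *We are given $N\ge2$ deterministic safe controllers that do not read the losses. We call them policies.*

Policy $i$ generates its own trajectory $z^i_t=(x^i_{t+1},u^i_t)$ from $x_1$, which the learner can simulate. If every safe state has a robustly safe input, as assumed in [1], then any policy can be made safe by overriding its unsafe inputs.

**Assumption 3** (Oblivious Adversary). *The environment and the losses are fixed before the controller's random draws.*

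Safety does not need this assumption, but regret bounds do. An adversary who sees $u_t\in[0,1]$ can choose the loss $-|u-u_t|/D$. This forces linear regret against the constant inputs $0$ and $1$, even without dynamics.

**Control Performance Metric.** A *schedule* is a sequence $\sigma\in\{1,\dots,N\}^T$. Its *runs* are its maximal constant intervals, with lengths $n_1,\dots,n_k$. A *profile* is a concave nondecreasing function $\Phi$ on the nonnegative integers with $\Phi(0)=0$. We write

$$\Phi[\sigma]=\sum_{l=1}^k\Phi(n_l).$$

**Definition 1** (Dynamic Policy Regret). *Let*

$$\operatorname{Reg}_T(\sigma)=\mathbb E\sum_{t=1}^Tc_t(z_t)-\sum_{t=1}^Tc_t(z_t^{\sigma_t}).$$

*A safe controller has* regret profile *$\Phi$ if $\operatorname{Reg}_T(\sigma)\le\Phi[\sigma]$ for all environments, losses, and schedules.*

For constant $\sigma$, this is the usual policy regret. In general, the comparator moves between counterfactual trajectories free of charge.

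**Definition 2** (Pursuit). *A* pursuer *is a safe controller that is told $\sigma_t$ before choosing $u_t$ and receives no losses. It has* pursuit profile *$\Phi$ if, for every environment and schedule fixed in advance,*

$$\mathbb E\sum_{t=1}^T\|z_t-z_t^{\sigma_t}\|/D\le\Phi[\sigma].$$

Designing a pursuer is a tracking problem. For example, suppose a safe tracking law, started from any state that can occur, accumulates expected distance at most $D\Phi(n)$ from its target in the first $n$ steps, for every $n$. Restarting this law at each new request gives a pursuer with profile $\Phi$.

**Problem 1.** *Given $F$, $\Omega$, $x_1$, and the policies, determine which regret profiles are achievable.*

## IV. Algorithm for Safe Non-Stochastic Control

### A. Preliminaries: Profiles and Blocks

Fix a profile $\Phi$, and set $H=\ln(N+1)>1$ and $b=1+\Phi(1)$. Define

$$r(n)=b+4\sum_{j\ge0:\ 4^j\le n/H}2^{-j}\Phi(4^j),\qquad R(n)=r(n)\sqrt{nH}. \tag{2}$$

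The *level-$j$ blocks* are the consecutive intervals of length $4^j$, starting at time $1$. The last one is truncated at the horizon.

Let $\operatorname{age}_t(\sigma)\ge1$ be the position of $t$ within its run. The increments $\varphi(a)=\Phi(a)-\Phi(a-1)$ are nonnegative and nonincreasing, and $\Phi[\sigma]=\sum_t\varphi(\operatorname{age}_t(\sigma))$.

### B. The Basic Algorithm

Algorithm 1 solves an abstract problem. There are arms $0,\dots,N$ with losses $\ell_t(i)\in[0,b]$, and the learner also pays $\Phi$ for each of its runs. The horizon $n$ is a power of $4$. If $n<H$, the algorithm always selects arm $0$. Otherwise it uses

$$J=\lfloor\log_4(n/H)\rfloor,\qquad r=r(n),\qquad \eta=\frac{\sqrt{H/n}}{24r},$$

and, for $0\le j\le J$,

$$\lambda_j=4\Phi(4^j),\qquad q_j=24\eta\lambda_j,\qquad h_j=6r2^j .$$

Since $\sum_j2^{-j}\lambda_j\le r$ and $2^J\le\sqrt{n/H}$, we have

$$\sum_jq_j\le1,\qquad Q:=\sum_j\frac{q_j}{h_j}\le4\eta,\qquad \eta b\le\frac1{24}. \tag{3}$$

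> **Algorithm 1: Two leaders and a random time scale.**
>
> 1. Independently draw rate-one exponential variables $\xi_i,\xi_i'$ for each arm, and a uniform $\theta\in[0,1]$.
> 2. Independently draw a width $h$, equal to $h_j$ with probability $q_j$. With the remaining probability, draw no width. Set $y_1=0$.
> 3. For $t=1,\dots,n$:
>    - Let $V_t=\min_i\{\sum_{s<t}\ell_s(i)+\eta^{-1}\ln\xi_i\}$, with minimizer $i_t$. Define $V'_t$ and $i'_t$ in the same way from $\xi'$.
>    - Set $a_t=1$ if a width was drawn and $y_t>\theta h$. Otherwise set $a_t=0$.
>    - Select $e_t=i'_t$ if $a_t=1$, and $e_t=i_t$ otherwise.
>    - Observe $\ell_t$ and set $d_t=(V_{t+1}-V_t)-(V'_{t+1}-V'_t)$.
>    - If a width was drawn, let $y_{t+1}$ be the projection of $y_t+d_t$ onto $[0,h]$.

**Lemma 1** (Regret with Concave Run Costs). *For every fixed loss sequence,*

$$\mathbb E\Big[\sum_{t=1}^n\ell_t(e_t)+\Phi[e]\Big]\le\min_i\sum_{t=1}^n\ell_t(i)+34R(n).$$

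The proof rests on two further lemmas. Write $d(I)=\sum_{t\in I}d_t$, and note that $|d_t|\le b$. The first lemma says that a leader is likely to change only when the two leaders are likely to drift apart.

**Lemma 2** (Changes of Leader). *For $1\le s\le s'\le n+1$,*

$$\mathbb P\big(i_t\text{ is not constant on }[s,s']\big)\le8\eta\,\mathbb E\max_{s\le t\le s'}d([s,t)).$$

The second says that the clipped walk turns this drift into profit. Let $y^j$ be the walk of width $h_j$, and let $O_j=\sum_t(y_t^j+d_t-h_j)_+$ be its total overflow. For a block $I=[s,s']$, put $\bar I=[s,s'+1]$. Let $\operatorname{osc}$ denote maximum minus minimum.

**Lemma 3** (Clipped Walks). *For all $j,m\le J$:*

1. *$\sum_ty_t^jd_t/h_j\ge O_j-nb^2/(2h_j)$.*
2. *Any $B$ disjoint intervals $I$ satisfy $\sum_Id(I)\le O_j+Bh_j$.*
3. *The level-$j$ blocks $I$ satisfy $\sum_I\operatorname{osc}_{\bar I}y^m\le2(O_j+2n4^{-j}h_j)$.*

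Thus one quantity, $O_j$, bounds the profit from below and the switching at scale $4^j$ from above. No bound on $O_j$ is needed, because it cancels.

### C. Extension to Control and to Changing Comparators

For $i\ge1$, let $\ell_t(i)=c_t(z_t^i)-\min_{i'}c_t(z_t^{i'})\in[0,1]$. Define the *charged loss* of a schedule by

$$\hat\ell_t(\sigma)=\ell_t(\sigma_t)+\varphi(\operatorname{age}_t(\sigma))\in[0,b].$$

> **Algorithm 2: Select and pursue.**
>
> 1. Set $L=\lceil\log_4T\rceil$ and $\sigma^{(0)}\equiv1$.
> 2. For each $m=1,\dots,L$, run an independent copy of Algorithm 1, with horizon $4^m$, on each level-$m$ block. Arm $i\ge1$ has loss $\ell_t(i)$. Arm $0$ has loss $\hat\ell_t(\sigma^{(m-1)})$.
> 3. At step $t$, proceed upward through the levels. If level $m$ selects $e_t\ge1$, set $\sigma_t^{(m)}=e_t$. Otherwise set $\sigma_t^{(m)}=\sigma_t^{(m-1)}$.
> 4. Request $\sigma_t^{(L)}$ from a pursuer with independent randomness, and apply its input.

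Each step takes $O(N\log T)$ operations, in addition to simulating the policies and calling the pursuer.

## V. Dynamic Regret Analysis

**Theorem 1** (Regret and Pursuit). *Under Assumptions 1–3, fix $T$ and a profile $\Phi$.*

*(i) If a safe controller has regret profile $\Phi$, even for convex losses only, then there is a pursuer with profile $\Phi$.*

*(ii) Given a pursuer with profile $\Phi$, Algorithm 2 is safe and has regret profile*

$$\Phi^\sharp(n)=1360\sum_{m=0}^{L}\min\{1,n/4^m\}\,R(4^m). \tag{4}$$

Part (i) is immediate, and the substance lies in part (ii).

Define the *pursuit exponent* $\beta_{\rm pur}$ as the infimum of those $\beta\in[0,1]$ for which some $An^\beta$, with $A$ independent of $T$, is a pursuit profile for every $T$. Define the *regret exponent* $\beta_{\rm reg}$ in the same way. Call a problem *nondegenerate* if there is a $\delta>0$ such that, for all large $T$, two policies are at average distance at least $\delta D$ in some environment.

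**Corollary 1** (Rates). *Suppose a pursuer has profile $An^\beta$, with $A\ge1$ and $0\le\beta<1$. Then, simultaneously for all schedules,*

$$\operatorname{Reg}_T(\sigma)\le C_\beta A\sum_{l=1}^k\begin{cases}\sqrt{n_lH},&\beta<1/2,\\ \sqrt{n_lH}\,\ln(2+n_l),&\beta=1/2,\\ \sqrt{n_lH}+n_l^\beta H^{1-\beta},&\beta>1/2.\end{cases} \tag{5}$$

*For a general profile with $\bar r=\sup_nr(n)<\infty$, the regret is $O(\bar r\sum_l\sqrt{n_lH})$. Every nondegenerate problem satisfies*

$$\beta_{\rm reg}=\max\{1/2,\ \beta_{\rm pur}\}. \tag{6}$$

*a) Dependency on the pursuit cost.* Transients do not affect the order of the regret as long as $\sum_nn^{-3/2}\Phi(n)<\infty$. For $\beta=1/2$, the two standard calculations in Section I give $T^{3/4}$ and $T^{2/3}$. Against a fixed policy, (5) gives $\sqrt T\log T$.

*b) Dependency on the constraints.* The constraints enter only through $\Phi$. In particular, the bound has no counterpart of the cumulative set variation $S_T$ in [1].

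**Remark 1** (Scope of the Characterization). Equation (6) holds for each individual system, environment family, initial state, and policy class. It is not a worst case over a family of problems. Part (ii) uses the pursuer only to bound its expected excess loss by $\Phi[\sigma]$. It therefore also applies when chasing is measured in loss, as in [7].

## VI. Evaluations on Control-Affine Systems

### A. Time-Varying Corridors

**Setup.** We consider convex constraints that are revealed one step ahead, as for the flight corridors in [1]. Put $\mathcal S_1=\{x_1\}$. Assume there are known constants $\gamma\in(0,1)$, $\rho>0$, and $K,\nu\ge0$ such that the following hold in every environment.

- **(a) Convexity.** All sets $\mathcal S_t$ and $\mathcal C_t$ are convex.
- **(b) Tracking feedback.** A known map $\kappa$ satisfies, for $x,y\in\mathcal S_t$ and $v\in\mathcal C_t$,
$$\|\kappa(x,y,v)\|\le K\|x-y\|,\qquad\|F(x,v+\kappa(x,y,v))-F(y,v)\|\le\gamma\|x-y\|.$$
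- **(c) Clearance.** There is a known baseline policy, indexed by $0$. The ball of radius $\rho$ around $x^0_{t+1}$ lies in $\mathcal S_{t+1}$, and the ball of radius $K\rho$ around $u_t^0$ lies in $\mathcal C_t$.
- **(d) Nonlinearity.** With $p_t^0=(x_t^0,u_t^0)$, all $p\in\mathcal S_t\times\mathcal C_t$ and $\epsilon\in[0,1]$ satisfy
$$\|F((1-\epsilon)p+\epsilon p_t^0)-(1-\epsilon)F(p)-\epsilon F(p_t^0)\|\le\nu\epsilon.$$

Linear systems have $\nu=0$. The $N$ comparator policies need no clearance and may be discontinuous.

**Theorem 2** (Sharp Nonlinearity Threshold).

*(i) Suppose $\nu<(1-\gamma)\rho$, and let $\alpha=((1-\gamma)\rho-\nu)/(D+\rho)$. Then there is a pursuer with profile $(9/\alpha)\ln(1+\alpha n)$. Hence Algorithm 2 achieves*

$$\operatorname{Reg}_T(\sigma)=O\Big(\sum_l\sqrt{n_lH/\alpha}\Big).$$

*(ii) For all $\gamma\in(0,1)$, $\rho>0$, and $\nu>(1-\gamma)\rho$, there is a noise-free planar system with fixed box constraints that satisfies (a)–(d) and has a safe input at every safe state. On this system, every safe controller suffers regret $\Omega(T)$ against one of two constant policies, with linear losses.*

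The pursuer blends its target with the baseline, in the spirit of reference governors [17]. The baseline's weight obeys the barrier inequality $\epsilon_{t+1}\ge(1-\alpha)\epsilon_t$ of [1], [6]. Part (ii) shows that stability and the existence of safe inputs do not suffice for sublinear policy regret.

### B. Cluttered Environments

**Setup.** Let $\mathcal S_t=\mathcal S$ (for $t\ge2$) and $\mathcal C_t=\mathcal C$ be fixed compact sets. Let $\Omega$ allow every noise sequence in a set $\mathcal W\ni0$. Assume that $\mathcal G=\{y:y+\mathcal W\subseteq\mathcal S\}$ is connected and contains $x_1$.

Assume also local control authority at some radius $\delta>0$: whenever $y,y'\in\mathcal G$, $\|y-y'\|\le\delta$, and $w\in\mathcal W$, some $u\in\mathcal C$ gives $F(y+w,u)=y'$. An example is a velocity-controlled robot whose top speed exceeds that of the wind. The obstacles may have any shape, and the comparators may move faster than $\delta$ per step.

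**Theorem 3** (Arbitrary Obstacles). *If $\mathcal G$ is covered by $M$ closed balls of radius $\delta/2$ centered in $\mathcal G$, then there is a pursuer with profile $\min\{n,M(M+1)\}$. Hence Algorithm 2 achieves $\operatorname{Reg}_T(\sigma)=O(M\sum_l\sqrt{n_lH})$.*

The pursuer waits for its target at a random place. Randomized catching is used for finite Markov decision processes in [18].

### C. Slowly Forgetting Systems

**Setup.** Suppose all inputs in a fixed set $\mathcal C$ are safe. Suppose also that trajectories with common inputs and noise are within distance $D\psi(a)$ after $a$ steps, where $\psi$ is nonincreasing.

Copying the requested input is then a pursuer with profile $\sum_{a\le n}\psi(a)$. Corollary 1 gives square-root regret whenever $\sum_a\psi(a)/\sqrt a<\infty$. This weakens the exponential forgetting used in [9] to any polynomial decay faster than $a^{-1/2}$.

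The exponent $1/2$ cannot be lowered. For $q>1$, consider the noise-free scalar system

$$f(x)=x-\frac{x^{q+1}}{q+1},\qquad g(x)=1-f(x),\qquad\mathcal S_t=\mathcal C_t=[0,1],\qquad x_1=0. \tag{7}$$

**Theorem 4** (Minimax Rates). *Let $q\ne2$ and $\bar\beta=\max\{1/2,\,1-1/q\}$, and let $T\ge C_q\,k\ln N$. For (7), the minimax regret against schedules with at most $k$ runs, in the worst case over classes of $N$ policies, is*

$$\Theta_q\big(T^{\bar\beta}(k\ln N)^{1-\bar\beta}\big).$$

*The lower bound uses linear losses and open-loop policies.*

Thus, for $\beta\neq1/2$, the bound (5) has the optimal dependence on $T$, $k$, and $N$. Every regret exponent in $[1/2,1)$ occurs in one dimension.

## VII. Conclusion

**Summary.** For known dynamics and finitely many safe policies, the dynamic policy regret exponent is the larger of $1/2$ and the pursuit exponent. The design of a safe no-regret controller therefore reduces to the design of a safe tracking controller, with no loss in the exponent.

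**Future work.** Our regret bounds hold in expectation, and the cancellation in Lemma 1 uses low-probability branches. We do not prove a high-probability version. We also do not treat the necessity of the logarithm at $\beta=1/2$, the equality case in Theorem 2, or continuous comparator classes measured by path length.

## Appendix

### A. Proof of Theorem 1

*Part (i).* Run the given controller. After step $t$, give it the loss $c_t(z)=\|z-z_t^{\sigma_t}\|/D$. This loss is convex, satisfies Assumption 1, and is determined by the environment and $\sigma$. The controller's regret against $\sigma$ equals its pursuit cost.

*Part (ii).* Safety is inherited from the pursuer. The schedule $\sigma^{(L)}$ is independent of the pursuer's randomness. Conditioning on it and using Assumption 1 gives

$$\operatorname{Reg}_T(\sigma)\le\mathbb E\sum_t\hat\ell_t(\sigma^{(L)})-\sum_t\ell_t(\sigma_t). \tag{8}$$

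Fix a level-$m$ block $I$, with $m\ge1$, and let $e$ be the sequence of arms selected on it.

- If $e_t\ge1$, the age of $\sigma^{(m)}$ at time $t$ is at least $\operatorname{age}_t(e)$.
- If $e_t=0$, that age is at least $\min\{\operatorname{age}_t(e),\operatorname{age}_t(\sigma^{(m-1)})\}$.

Since $\varphi$ is nonnegative and nonincreasing, both cases give

$$\hat\ell_t(\sigma^{(m)})\le\ell_t(e_t)+\varphi(\operatorname{age}_t(e)),\qquad\text{where }\ell_t(0)=\hat\ell_t(\sigma^{(m-1)}).$$

Condition on the lower levels and apply Lemma 1, padding a truncated block with zero losses. With $G_I^m=\mathbb E\sum_{t\in I}\hat\ell_t(\sigma^{(m)})$, we obtain

$$G_I^m\le\min\Big\{G_I^{m-1},\ \min_{i\ge1}\sum_{t\in I}\ell_t(i)\Big\}+34R(4^m). \tag{9}$$

For a level-$0$ block, $G_I^0\le b\le34R(1)$.

Now descend from the single level-$L$ block. If $\sigma$ is constant on the current block, use the second option in (9) and stop. Otherwise use the first option and continue in the at most four sub-blocks.

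Let $B_m$ be the number of level-$m$ blocks that contain the first step of a run of $\sigma$. We visit one block at level $L$, and at most $4B_{m+1}\le4B_m$ blocks at each level $m<L$. Hence (8) is at most $136\sum_mB_mR(4^m)$.

It remains to bound $B_m$. Put $X_m=\sum_l\min\{1,n_l/4^m\}$. Let $I$ be a block counted by $B_m$ that is not one of the last two, and let $I'$ be the next block. The runs that start in $I\cup I'$ cover $I'$, so they contribute at least $1$ to $X_m$. Each run is used for at most two blocks $I$. Therefore $B_m\le2+2X_m$. Since $X_m\ge\min\{1,T/4^m\}\ge1/4$, we get $B_m\le10X_m$, which proves (4). ∎

### B. Proof of Corollary 1

Summing the series in (2) shows that $R(n)$ is at most a constant times the summand in (5), evaluated at $n$. In (4), the terms with $4^m\le n$ grow geometrically. The terms with $4^m>n$ decay geometrically, up to a logarithm when $\beta=1/2$, because $\beta<1$. This gives (5). The same summation applies when $R(n)\le\bar r\sqrt{nH}$.

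Following one policy shows that both exponents are at most $1$. Together with (5), this gives $\beta_{\rm reg}\le\max\{1/2,\beta_{\rm pur}\}$. Theorem 1(i) gives $\beta_{\rm reg}\ge\beta_{\rm pur}$.

Finally, suppose policies $1$ and $2$ are at average distance at least $\delta D$. Let $v_t$ be a unit vector parallel to $z_t^1-z_t^2$. Use the losses $c_t(z)=\zeta_t\langle v_t,z\rangle/D$, with independent random signs $\zeta_t$. Every controller has expected loss zero. By Khintchine's inequality, the better of the two policies has expected loss at most $-\delta\sqrt{T/8}$. Hence $\beta_{\rm reg}\ge1/2$. ∎

### C. Proof of Lemma 1

If $n<H$, the regret including the run cost is at most $bn+\Phi(n)\le2bn\le2R(n)$. Assume from now on that $n\ge H$.

*Step 1: The leaders.* Let

$$Z_t=\sum_ie^{-\eta\sum_{s<t}\ell_s(i)},\qquad p_t(i)=\frac{e^{-\eta\sum_{s<t}\ell_s(i)}}{Z_t},\qquad Y_t=\ln\min_i\frac{\xi_i}{p_t(i)}.$$

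Then $i_t$ has law $p_t$, the variable $e^{Y_t}$ is exponential with rate one, and

$$\eta V_t=Y_t-\ln Z_t. \tag{10}$$

Put $v_t=V_{t+1}-V_t$, so that $0\le v_t\le\ell_t(i_t)$. By (10), $\mathbb Ev_t=-\eta^{-1}\ln(Z_{t+1}/Z_t)$. Telescoping and Hoeffding's lemma give, respectively,

$$\mathbb E\sum_tv_t\le\min_i\sum_t\ell_t(i)+\frac H\eta,\qquad\mathbb E[\ell_t(i_t)-v_t]\le\frac{\eta b^2}8.$$

The same statements hold for the primed leader.

*Step 2: The profit.* Checking the cases $a_t=0$ and $a_t=1$ shows that

$$\ell_t(e_t)\le v_t-a_td_t+(\ell_t(i_t)-v_t)+(\ell_t(i'_t)-v'_t).$$

Given $\xi$ and $\xi'$, the mean of $a_t$ is $\sum_jq_jy_t^j/h_j$. Lemma 3(1) and (3) therefore give

$$\mathbb E\sum_t\ell_t(e_t)\le\min_i\sum_t\ell_t(i)+\frac H\eta+\frac94\eta nb^2-\sum_jq_j\,\mathbb EO_j. \tag{11}$$

*Step 3: The run costs.* By concavity, a run with length in $[4^j,4^{j+1})$ costs at most $\lambda_j$. Runs of length at least $4^J$ cost at most $\Phi(4^J)/4^J$ per step.

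Extend the sequences $i,i',a,e$ to time $n+1$ by their defining rules. For any such sequence, let $U_j(\cdot)$ count the level-$j$ blocks $I$ for which it is not constant on $\bar I$. Runs of length at least $4^j$ start at least $4^j$ steps apart, so $e$ has at most $1+U_j(e)$ of them. Hence

$$\Phi[e]\le\sum_{j\le J}\lambda_j\big(1+U_j(e)\big)+\frac{n\Phi(4^J)}{4^J}. \tag{12}$$

Moreover, $U_j(e)\le U_j(i)+U_j(i')+U_j(a)$.

Apply Lemma 2 to each block, and then Lemma 3(2) with one interval per block. This gives

$$\mathbb EU_j(i)=\mathbb EU_j(i')\le8\eta\,(\mathbb EO_j+n4^{-j}h_j).$$

Given $\xi,\xi'$ and the width $h_m$, the bit $a$ changes on $\bar I$ with probability $\operatorname{osc}_{\bar I}y^m/h_m$. So Lemma 3(3) gives

$$\mathbb EU_j(a)\le2Q\,(\mathbb EO_j+2n4^{-j}h_j).$$

Using $Q\le4\eta$, we conclude that

$$\lambda_j\,\mathbb EU_j(e)\le24\eta\lambda_j\,\mathbb EO_j+32\eta\lambda_jn4^{-j}h_j. \tag{13}$$

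*Step 4: Cancellation.* The first term in (13) equals $q_j\mathbb EO_j$, and it cancels the corresponding term in (11). With $R=r\sqrt{nH}$, the remaining terms satisfy

$$\frac H\eta=24R,\qquad\frac94\eta nb^2\le\frac R{10},\qquad\sum_j\lambda_j\le r2^J\le R,$$

$$\frac{n\Phi(4^J)}{4^J}\le\frac{nr}{2^{J+2}}\le\frac R2,\qquad32\eta n\sum_j\lambda_j4^{-j}h_j\le192\eta nr^2=8R.$$

Their sum is less than $34R$. ∎

### D. Proof of Lemma 2

We use the notation of Appendix C. Maxima and minima over $t$ are taken on $[s,s']$ unless stated otherwise. Let

$$\Delta=\mathbb E\max_t|Y_t-Y_s|,\qquad\vartheta=\sum_i\max_tp_t(i)\ge1.$$

The variable $\exp(\min_tY_t)$ is exponential with rate $\vartheta$. Therefore

$$\ln\vartheta=\mathbb E[Y_s-\min_tY_t]\le\Delta. \tag{14}$$

Fix a set of times $A\subseteq[s,s']$. Arm $i$ leads throughout $A$ exactly when $\xi_{i'}>\xi_i\max_{t\in A}p_t(i')/p_t(i)$ for all $i'\ne i$, up to null events. Integrating over $\xi_i$ gives

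$$\mathbb P(i_t=i\text{ for all }t\in A)=\Big(\sum_{i'}\max_{t\in A}\frac{p_t(i')}{p_t(i)}\Big)^{-1}\ge\frac{\min_{t\in A}p_t(i)}\vartheta. \tag{15}$$

Let $\mu_i=\max_t\ln(p_s(i)/p_t(i))\ge0$. Let $\tau_i\ge s$ be the first time at which $\ln(p_s(i)/p_t(i))\ge\min\{\mu_i,1\}$. In one step, $\ln p_t(i)$ falls by at most $\eta b\le1/24$. Thus $p_t(i)\ge e^{-25/24}p_s(i)\ge p_s(i)/3$ on $[s,\tau_i]$.

By (15), arm $i$ leads throughout $[s,\tau_i]$ with probability at least $p_s(i)/(3\vartheta)$. On this event, $Y_{\tau_i}-Y_s\ge\min\{\mu_i,1\}$. These events are disjoint for different $i$, so

$$\Delta\ge\frac1{3\vartheta}\sum_ip_s(i)\min\{\mu_i,1\}. \tag{16}$$

Now apply (15) with $A=[s,s']$, followed by (14) and (16):

$$\mathbb P(\text{the leader changes})\le1-\frac1\vartheta\sum_ip_s(i)e^{-\mu_i}=\Big(1-\frac1\vartheta\Big)+\frac1\vartheta\sum_ip_s(i)(1-e^{-\mu_i})\le4\Delta.$$

Finally, $Y'$ is independent of $Y$ and $\mathbb E[Y'_t-Y'_s]=0$. Jensen's inequality and (10) give

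$$\Delta\le\mathbb E\max_t|(Y_t-Y_s)-(Y'_t-Y'_s)|=\eta\,\mathbb E\max_t|d([s,t))|\le2\eta\,\mathbb E\max_td([s,t)).$$

The last step holds because $d$ and $-d$ have the same law and the maximum includes the empty interval. ∎

### E. Proof of Lemma 3

For (1) and (2), drop the index $j$ and let $o_t=(y_t+d_t-h)_+$.

(1) We have $(y_t+d_t)^2\ge y_{t+1}^2+2ho_t$. Thus $2y_td_t\ge y_{t+1}^2-y_t^2+2ho_t-b^2$. Sum over $t$ and use $y_1=0$.

(2) We have $d_t\le y_{t+1}-y_t+o_t$. Sum over each interval and use $y_t\in[0,h]$.

(3) Write $y=y^m$ and $B=n4^{-j}$. In each $\bar I$, choose a time where $y$ is smallest and a time where it is largest. List these times in order as $t_1\le\dots\le t_{2B}$, and put $t_0=1$. Since $y_{t_0}=0\le y_{t_{2B}}$,

$$\sum_I\operatorname{osc}_{\bar I}y\le\sum_l|y_{t_l}-y_{t_{l-1}}|\le2\sum_l(y_{t_l}-y_{t_{l-1}})_+.$$

For a positive increment, let $s$ be the last zero of $y$ in $[t_{l-1},t_l]$, or $s=t_{l-1}$ if there is none. The walk is not clipped from below between $s$ and $t_l$. Hence

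$$y_{t_l}-y_{t_{l-1}}\le y_{t_l}-y_s\le d([s,t_l)).$$

These intervals are disjoint, and there are at most $2B$ of them. Apply part (2) at scale $j$. ∎

### F. Proof of Theorem 2

*Part (i).* The pursuer maintains a followed policy $i_t$ and a baseline weight $\epsilon_t$, with $\epsilon_0=1$. At step $t$, it sets $i_t=\sigma_t$ if $\epsilon_{t-1}=1$, and $i_t=i_{t-1}$ otherwise. It then takes one of three actions:

- *Retreat:* if $i_t\ne\sigma_t$, set $\epsilon_t=(1+\alpha)\epsilon_{t-1}$.
- *Advance:* if $i_t=\sigma_t$ and $\epsilon_{t-1}>1/(1+\alpha\operatorname{age}_t(\sigma))$, set $\epsilon_t=\epsilon_{t-1}/(1+\alpha)$.
- *Hold:* otherwise, set $\epsilon_t=\epsilon_{t-1}$.

Each $\epsilon_t$ is a nonpositive integer power of $1+\alpha$, and $|\epsilon_{t+1}-\epsilon_t|\le\alpha\epsilon_t$. The reference and the applied input are

$$(y_t,v_t)=(1-\epsilon_t)(x_t^{i_t},u_t^{i_t})+\epsilon_t(x_t^0,u_t^0),\qquad u_t=v_t+\kappa(x_t,y_t,v_t).$$

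We prove by induction that $x_t\in\mathcal S_t$ and $\|x_t-y_t\|\le\rho\epsilon_t$. Both hold at $t=1$.

Let $\tilde y=(1-\epsilon_t)x_{t+1}^{i_t}+\epsilon_tx_{t+1}^0$. The noise is common to all trajectories, so (b) and (d) give

$$\|x_{t+1}-\tilde y\|\le(\gamma\rho+\nu)\epsilon_t\le\rho\epsilon_t,\qquad\|u_t-v_t\|\le K\rho\epsilon_t.$$

By (c), it follows that $z_t=(1-\epsilon_t)z_t^{i_t}+\epsilon_tz'$ for some $z'\in\mathcal S_{t+1}\times\mathcal C_t$. Hence the step is safe by (a), and $\|z_t-z_t^{i_t}\|\le D\epsilon_t$.

The followed policy changes only when $\epsilon_t=1$, and then $\tilde y$ does not depend on $i_t$. In every case, therefore, $\|y_{t+1}-\tilde y\|\le D\alpha\epsilon_t$. The definition of $\alpha$ gives

$$\|x_{t+1}-y_{t+1}\|\le(\gamma\rho+\nu+D\alpha)\epsilon_t=\rho(1-\alpha)\epsilon_t\le\rho\epsilon_{t+1},$$

which completes the induction.

We now count the pursuit cost. In a run of length $n$, all retreats precede all advances. The advances start from distinct powers of $1+\alpha$ that exceed $1/(1+\alpha n)$. Their number is at most

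$$\Big\lceil\frac{\ln(1+\alpha n)}{\ln(1+\alpha)}\Big\rceil\le\frac4\alpha\ln(1+\alpha n).$$

Over the whole horizon, there are no more retreats than advances, and each such step costs at most $1$. The holds in the run cost at most $\sum_{a\le n}(1+\alpha a)^{-1}\le\alpha^{-1}\ln(1+\alpha n)$. This proves the stated profile.

Splitting the series in (2) at $4^j=1/\alpha$ gives $\bar r=O(\alpha^{-1/2})$. Corollary 1 completes part (i).

*Part (ii).* Choose $\gamma'\in(0,\gamma)$ with $\theta:=\nu-(1-\gamma')\rho>0$. Choose $P\ge\max\{\rho,\,2\nu/(\gamma-\gamma')\}$. Let $\chi(p)$ be the projection of $2p/P$ onto $[0,1]$, and let $\psi(u)=(1-\gamma')\rho+\theta(1-u/P)$. The system starts at the origin, with

$$F((p,s),u)=\big(u,\ \gamma's+\chi(p)\psi(u)\big),\qquad\mathcal S=[-\rho,P]\times[-\rho,\rho],\qquad\mathcal C=[0,P].$$

The input $P$ is safe at every state of $\mathcal S$. The input $0$ keeps the system at the origin. These are the two policies, and the second is also the baseline.

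Conditions (a)–(c) hold with $\kappa=0$ and $K=0$, since $0\le\psi\le\nu$ and $\gamma'+2\nu/P\le\gamma$. For (d), put $\lambda=1-\epsilon$. We have $\lambda\chi(p)\le\chi(\lambda p)\le\chi(p)$ and $\psi(\lambda u)=\lambda\psi(u)+\epsilon\nu$. Hence

$$0\le\chi(\lambda p)\psi(\lambda u)-\lambda\chi(p)\psi(u)\le\epsilon\nu.$$

Call an input *high* if it is at least $P/2$. If $u_{t-1}$ is high, the slack $\rho-s_t\in[0,2\rho]$ satisfies

$$0\le\rho-s_{t+1}=\gamma'(\rho-s_t)-\theta(1-u_t/P).$$

Choose $m$ with $2\rho(\gamma')^{m-1}\le\theta/2$. After $m$ consecutive high inputs, the slack is at most $\theta/2$, so safety forces the next input to be high. By induction, all later inputs are high.

For the first $n=\lfloor T/8\rfloor$ steps, use the loss $(P-u)/D$. Let $\pi$ be the probability that these steps contain $m$ consecutive high inputs.

- If $\pi\le1/2$, use zero losses afterwards. The regret against the input $P$ is at least $(P/D)\lfloor n/m\rfloor/4$.
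- If $\pi>1/2$, use the loss $u/D$ afterwards. The regret against the input $0$ is at least $(P/D)((T-n)/4-n)\ge3PT/(32D)$.

Both bounds are linear in $T$. ∎

### G. Proof of Theorem 3

Call $F(x_t,u_t)$ the *aim* at step $t$. A controller is safe exactly when its inputs lie in $\mathcal C$ and its aims lie in $\mathcal G$. By the authority assumption, the pursuer can move its aim by up to $\delta$ within $\mathcal G$ at each step, or keep it fixed. The initial aim is taken to be $x_1$.

Join two of the $M$ centers if they are within distance $\delta$. This graph is connected because $\mathcal G$ is connected. Thus the aim can reach any center within $M$ steps.

At each new request, the pursuer begins a sequence of attempts, each lasting $M+1$ steps. In an attempt, it draws a center uniformly, moves there, and waits. In the last step, it computes the aim of the requested policy. If that aim is within $\delta$ of the center, the pursuer adopts it. The two states then coincide, and the pursuer copies the policy for the rest of the run. Otherwise it keeps its aim and begins another attempt.

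The policy's aim at the end of an attempt is independent of the draw. So each attempt succeeds with conditional probability at least $1/M$. The expected number of steps before copying starts is at most $M(M+1)$, and each such step costs at most $1$. This proves the profile. It gives $\bar r=O(M)$, and Corollary 1 applies. ∎

### H. Proof of Theorem 4

Put $\beta=1-1/q$ and $D=\sqrt2$, and let $f^a$ be the $a$-fold iterate of $f$. For $x\in(0,1]$ and $s=x^q$,

$$f(x)^{-q}-x^{-q}=\frac{(1-s/(q+1))^{-q}-1}{s}\in\Big[\frac q{q+1},\ e-1\Big]\subset\Big[\frac12,\ 2\Big],$$

by convexity of the numerator in $s$. Consequently,

$$(x^{-q}+2a)^{-1/q}\le f^a(x)\le(2/a)^{1/q}. \tag{17}$$

*Upper bound.* All inputs in $[0,1]$ are safe. The map $f$ is increasing and concave, with $f(0)=0$. Hence

$$|F(x,u)-F(y,u)|=(1-u)|f(x)-f(y)|\le f(|x-y|).$$

By (17), copying the requested input is a pursuer with profile $(2/\beta)n^\beta$. Apply (5) and Jensen's inequality over the runs.

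*Lower bounds.* Divide time into $B=k\lfloor\log_2N\rfloor$ equal blocks, with zero losses on any leftover steps. In each block, a policy acts according to one bit. Take one policy for each bit string of length $\lfloor\log_2N\rfloor$, repeated periodically, and add duplicates to reach $N$ policies. Schedules with at most $k$ runs then realize all $2^B$ bit patterns. We use random losses; averaging yields a fixed loss sequence with the same lower bound.

First, let the bit be the constant input on the block, and use the losses $\zeta_tu/D$ with independent random signs. Every controller has expected loss zero. By Khintchine's inequality, the best pattern has expected loss $-\Omega(\sqrt{BT})$. This proves the claim for $q<2$.

For $q>2$, set $A=\lceil2\cdot128^q\rceil$ and use blocks of length $(A+2)n$, where $n=\lfloor T/((A+2)B)\rfloor$. Choose $C_q$ large enough that $n^\beta\ge16$, and put $\tau=\lfloor n^\beta/16\rfloor\ge n^\beta/32$. We omit the common factor $1/D$ in the losses. Each block has three phases:

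1. For $\tau$ steps, the loss is $1-x_{t+1}$.
2. For $n$ steps, the loss is $\zeta x_{t+1}$, where $\zeta\in\{0,1\}$ is a fresh fair bit.
3. For the remaining steps, at least $An$ of them, the loss is zero.

A policy applies its bit as the input in phase 1, and the input $0$ afterwards. By (17), every policy enters every block with state at most $n^{-1/q}/128$.

The comparator uses the bit $1-\zeta$. It pays nothing when $\zeta=0$, and at most $\tau+n^\beta/128\le5\tau/4$ when $\zeta=1$. Its expected loss per block is at most $5\tau/8$.

The learner's states in phase 1 are independent of $\zeta$. If they all stay at most $1/4$, the learner pays at least $3\tau/4$. Otherwise, since $F(x,u)\ge f(x)$ and $f$ is increasing, its state throughout phase 2 is at least

$$f^{2n}(1/4)\ge(4^q+4n)^{-1/q}\ge n^{-1/q}/8.$$

In that case its expected loss is at least $n^\beta/16\ge\tau$.

The expected regret is therefore at least $\tau/8$ per block. In total, it is $\Omega_q(Bn^\beta)=\Omega_q(T^\beta B^{1-\beta})$. ∎
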